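# Heavy-Tailed Online Learning on General Action Sets: A Reduction to Mean Estimation, and Free Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization on a symmetric convex body in $\mathbb R^d$ when the loss of each action has $(1+\epsilon)$-moment at most $\theta$. For finitely many experts, Shibukawa and Ito found the minimax regret and attained it without knowing $\epsilon$ or $\theta$. We ask what governs the regret on a general body, and show that there are only two obstacles. The first is learning against an adversary with bounded losses. The second is estimating a mean from i.i.d. heavy-tailed samples. After normalization, the minimax regret is at most $O(\log^3 d)$ times the product of the complexities of these two problems, and at least a constant times the cube root of that product. We construct bodies on which the product is attained up to logarithmic factors, so the two costs can multiply. Finally, for every body and horizon, one learner that knows neither $\epsilon$ nor $\theta$ attains the minimax regret up to a factor depending only on $\epsilon$.

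## 1 Introduction

We study online linear optimization under heavy-tailed losses. In round $t$, the learner picks $x_t$ from a convex body $X=-X\subset\mathbb R^d$, observes $\ell_t\in\mathbb R^d$, and pays $\langle x_t,\ell_t\rangle$. Its performance is the pseudo-regret, called regret below:

$$\mathcal R_T=\max_{x\in X}\ \mathbb E\sum_{t=1}^T\langle x_t-x,\ell_t\rangle .$$

The only assumption is that each action's loss has conditional $(1+\epsilon)$-moment at most $\theta$. Throughout,

$$p=1+\epsilon\in(1,2],\qquad q=\frac{1+\epsilon}{\epsilon}\in[2,\infty).$$

When $X$ is the $\ell_1$ ball, this is the experts problem in which each expert is accompanied by its negative. Shibukawa and Ito (2026) showed that $K$ experts cost $\Theta((\theta T)^{1/p}(\log K)^{1/q})$, and that this rate needs no knowledge of $\epsilon$ or $\theta$.

Their method clips each expert's instantaneous regret separately. For a structured set of actions, such clipping destroys linearity, and what remains is a count of experts. Counting gives $(\theta T)^{1/p}d^{1/q}$ whatever the shape of $X$. Methods that do use the shape, such as mirror descent, need a moment bound on the *norm* of $\ell_t$. That is a much stronger assumption: the norm can be larger than the individual losses by a power of $d$.

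Two simpler problems are well studied. One is online learning on $X$ with bounded losses. The other is robust estimation of a mean from i.i.d. samples. If the learner received many independent copies of each $\ell_t$, it could estimate their mean and pass the estimate to a bounded-loss algorithm. But it receives one copy, and the adversary may change the distribution in every round.

This leads to three questions.

- **(Q1)** Do these two problems control the heavy-tailed regret, or is there a third obstacle?
- **(Q2)** If they do, how do their costs combine?
- **(Q3)** Is adaptation to $\epsilon$ and $\theta$ free on every action set, as it is for experts?

### 1.1 Contributions

We compare three quantities, defined in Section 2.1:

- $\mathsf H$ is the best constant in the regret bound $\mathsf H\,(\theta T)^{1/p}$ for heavy-tailed losses.
- $\mathsf B$ is the best constant in the regret bound $\mathsf B\,T^{1/p}$ for bounded losses.
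- $\mathsf M$ is the best constant in the error bound $\mathsf M\,b^{-1/q}$ for mean estimation from $b$ i.i.d. samples.

Our main result (Theorem 5) is that, for every $X$ and $\epsilon$,

$$\mathsf H\le C\log^3(2d)\,\mathsf B\,\mathsf M .$$

Conversely, $\mathsf B\le\mathsf H$ and $\mathsf M\le C\,\mathsf B\,\mathsf H$ (Theorem 2). Hence $\mathsf H$ is polylogarithmic in $d$, as it is for experts, if and only if both $\mathsf B$ and $\mathsf M$ are. The proof shows that the independent copies missing from the game can be simulated in the analysis and charged to a hierarchy of information potentials.

The product cannot be replaced by a sum. We construct bodies with $\mathsf H\approx\mathsf B\mathsf M$, where the two factors are prescribed independently (Theorem 3).

We also answer (Q3) positively. Algorithm 1 knows only $X$ and $T$, and its regret is within a factor $C_\epsilon$ of the minimax regret for the true $\epsilon$ and $\theta$ (Theorem 10). This holds even on bodies whose minimax regret is not known explicitly.

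**Table 1.** Regret divided by $(\theta T)^{1/p}$. Rows involving $\mathsf B$ and $\mathsf M$ concern the supremum over $T$.

| Result | Action set | Bound | Adaptive to $\epsilon,\theta$ |
|---|---|---|---|
| Shibukawa and Ito (2026) | $K$ experts | $\Theta((\log K)^{1/q})$ | Yes |
| Theorem 5 | any $X$ | $O(\log^3(2d)\,\mathsf B\mathsf M)$ | No |
| Theorem 10 | any $X$ | $O(\text{minimax})$ at every $T$ | Yes |
| Theorem 2 | any $X$ | $\Omega(\max\{\mathsf B,\mathsf M/\mathsf B\})$ | — |
| Theorem 3 | some $X$ | $\Omega(\mathsf B\mathsf M/\log d)$ | — |

## 2 Preliminaries

**Notation.** For a loss vector $v$, let $\|v\|=\max_{x\in X}\langle x,v\rangle$. The dual norm, whose unit ball is $X$, is $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letters $c,C$ denote positive universal constants, and $C_\epsilon$ depends only on $\epsilon$.

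### 2.1 Setting

Call a law on $\mathbb R^d$ **$\sigma$-admissible** if $\mathbb E|\langle x,v\rangle|^p\le\sigma^p$ for every $x\in X$. Call it **admissible** if this holds with $\sigma=1$. Mixtures of admissible laws are admissible, and an admissible law has a mean of norm at most $1$.

**Assumption 1.** For each $t$, the conditional law of $\ell_t$ given the past is almost surely $\theta^{1/p}$-admissible.

The horizon $T$ is known. Since $X$ is convex and the losses are linear, we take learners to be deterministic.

Let $R_p(T)$ be the minimax regret under Assumption 1 with $\theta=1$. By scaling, the minimax regret for general $\theta$ is $\theta^{1/p}R_p(T)$. Let $R_{\rm bd}(T)$ be the minimax regret over deterministic sequences with $\|\ell_t\|\le1$. Define

$$\mathsf H=\sup_T\frac{R_p(T)}{T^{1/p}},\qquad 
\mathsf B=\sup_T\frac{R_{\rm bd}(T)}{T^{1/p}},\qquad 
\mathsf M=\sup_b\ b^{1/q}\inf_{\hat\mu}\sup_P\big(\mathbb E\|\hat\mu-\mu_P\|^p\big)^{1/p}.$$

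Here $P$ is admissible with mean $\mu_P$, and $\hat\mu$ is a function of $b$ independent samples from $P$.

Fix $v$ with $\|v\|=1$. One round with loss $\pm v$ shows that $\mathsf B\ge1$. The two laws that equal $\pm2^{1/p}v$ with probability $1/2$, and $0$ otherwise, show that $\mathsf M\ge1/2$.

### 2.2 Basic tools

**(F1) Norm moments.** A $\sigma$-admissible law has $\mathbb E\|v\|^p\le(d\sigma)^p$. Indeed, a basis $y_1,\dots,y_d\in X$ of maximal determinant satisfies $\|v\|\le\sum_i|\langle y_i,v\rangle|$.

**(F2) Quantization.** For all $\eta,\sigma>0$, there is a map $Q$ with finite range such that, for every $\sigma$-admissible $v$, the vector $Qv$ is $(\sigma+\eta)$-admissible and $\mathbb E\|v-Qv\|\le\eta$. To construct $Q$, send very large vectors to zero, using (F1), and round the rest to a net.

**(F3) A fallback learner.** Adaptive gradient descent has regret at most $3\sqrt d\,(\sum_t\|\ell_t\|^2)^{1/2}$ on every sequence. To see this, use John's theorem to place $X$ between the Euclidean balls of radii $1$ and $\sqrt d$. Then apply the standard bound $\sqrt2\,\mathrm{diam}(X)(\sum_t|\ell_t|^2)^{1/2}$ (Orabona, 2019).

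**(F4) Aggregation.** Algorithm 1 of Shibukawa and Ito (2026) combines $N\ge2$ experts and takes no other input. Apply it to $N$ learners playing in $X$. Its regret to each of them satisfies two bounds:

- Under Assumption 1, it is at most $C_\epsilon(\theta T)^{1/p}(\log N)^{1/q}$ in expectation.
- On every sequence, it is at most $C(\log N\sum_t\|\ell_t\|^2)^{1/2}$.

The first is their regret theorem. The second is the pathwise inequality in its proof, combined with their scale-recursion lemma at $\epsilon=1$.

**Lemma 1.** If $P$ and $P'$ are finitely supported admissible laws, then $\|\mu_P-\mu_{P'}\|\le2\,\mathrm{KL}(P;P')^{1/q}$.

*Proof.* Let $f=\langle x,\cdot\rangle$ with $x\in X$. By Hölder's inequality and $q\ge2$,

$$\sum|f|\,|P-P'|\le\Big(\sum|f|^p(P+P')\Big)^{1/p}\Big(\sum\frac{(P-P')^2}{P+P'}\Big)^{1/q}.$$

The first sum on the right is at most $2$. The second is at most $2\sum(\sqrt P-\sqrt{P'})^2\le2\,\mathrm{KL}(P;P')$. ∎

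## 3 Related Work

The closest work is Shibukawa and Ito (2026), which extends the finite-variance results of Moulin, Esposito and van der Hoeven (2025). Both treat finitely many experts. Heavy-tailed online convex optimization has been studied under moment bounds on the norm of the gradient noise (Zhang and Cutkosky, 2022; Liu, 2026; Aggarwal, 2026). Zhang et al. (2026) exploit directional moments in Euclidean stochastic optimization. We are not aware of an earlier bound on adversarial regret in terms of i.i.d. estimation error under Assumption 1.

**The two simpler problems.** Bounded-loss regret is described by martingale type and uniformly convex regularizers (Srebro, Sridharan and Tewari, 2011; Gatmiry, Schneider and Jegelka, 2024). Lemma 8 is a version of the renorming argument of Enflo (1972) and Pisier (1975). Mean estimation in general norms is studied by Lugosi and Mendelson (2019) and Bartl and Mendelson (2025). Our analysis of median-of-means in Appendix A.2 follows the method of the former.

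**Adaptation.** With bandit feedback, unknown moments are costly (Genalti et al., 2024; Genalti and Metelli, 2026). Besides the experts problem, they are known to be harmless in some stochastic full-information problems, including bilateral trade (Zhao, 2026) and linear regression (Tajdini et al., 2026).

**Information-theoretic arguments.** Passing to a Bayesian adversary and bounding regret by information gain is standard (Abernethy et al., 2009; Russo and Van Roy, 2016; Bubeck et al., 2015). Conditioning on extra samples at a small information cost is the idea behind correlation rounding (Raghavendra and Tan, 2012) and the decompositions of Eldan (2020). Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) study online learning when several noisy copies of each example are actually available. The new ingredient here is an optimized hierarchy of side information, in which each level supplies copies to the level below.

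## 4 Lower Bounds

We first show that both simpler problems are obstacles.

**Theorem 2.** For every $X$ and $\epsilon$, we have $\mathsf B\le\mathsf H$ and $\mathsf M\le C\,\mathsf B\,\mathsf H$.

The first inequality holds because bounded sequences satisfy Assumption 1 with $\theta=1$. For the second, an online learner yields an estimator with small bias, and averaging removes its fluctuations. The proof is in Appendix A.1.

The next theorem shows that the two obstacles can compound.

**Theorem 3.** Let $n\ge1$, and let $k$ be a positive multiple of $4$. There is a body of dimension $d\le C(nk)^9$ such that, for every $\epsilon\in(0,1]$,

$$\mathsf B\le C(n\log d)^{1/q},\qquad \mathsf M\le C(k\log d)^{1/q},\qquad \mathsf H\ge\tfrac14(nk)^{1/q}.$$

The actions are paths in a tree of depth $n$, and each step of a path is a $k$-dimensional sign vector. A bounded adversary can exploit each step only briefly, whereas a heavy-tailed adversary can exploit it for $k/4$ rounds. Each node carries a nearly orthogonal tag. As a result, an i.i.d. sample interacts with only polynomially many nodes, which keeps estimation easy. The proof is in Appendix A.2.

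**Remark (the product is not always attained).** Lemmas 1 and 7 and the chain rule for information give $\mathsf H\le4(2d)^{1/q}$ for every $X$. For the cube, loss vectors $\pm e_i$ with unknown signs show that both $\mathsf B$ and $\mathsf M$ are $\Omega(d^{1/q})$. So $\mathsf H$ has the order of $\mathsf B$ on the cube, and the order of $\mathsf B\mathsf M$, up to logarithms, in Theorem 3. A polynomial gap between upper and lower bounds stated in terms of $\mathsf B$ and $\mathsf M$ is therefore unavoidable.

Our last lower bound says that no body is much easier than $d$ experts. It will pay for adaptation, and it is proved in Appendix A.3.

**Proposition 4.** For every $X$, $\epsilon$ and $T$, we have $R_p(T)\ge c\,T^{1/p}\min\{T,\log(2d)\}^{1/q}$.

## 5 Algorithms

### 5.1 Reduction to bounded losses and mean estimation

**Theorem 5.** For every $X$ and $\epsilon$, we have $\mathsf H\le C\log^3(2d)\,\mathsf B\,\mathsf M$.

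Together with Theorem 2, this gives the following.

**Corollary 6.** We have $c(\mathsf B\mathsf M)^{1/3}\le\mathsf H\le C\log^3(2d)\,\mathsf B\mathsf M$. If one of $\mathsf B$ and $\mathsf M$ is polylogarithmic in $d$, then $\mathsf H$ equals the other up to polylogarithmic factors.

For example, $\ell_r$ and Schatten-$r$ balls with $1\le r\le2$ have $R_{\rm bd}(T)\le C\sqrt{T\log(2d)}$ (Kakade, Shalev-Shwartz and Tewari, 2012). On these bodies, adversarial heavy-tailed learning and i.i.d. mean estimation have the same complexity up to logarithms.

The proof of Theorem 5 uses two preparatory lemmas, both proved in Appendix B. Put $J=\lceil\log_2(2d)\rceil$.

**Lemma 7 (Bayesian form).** We have

$$R_p(T)\le2\sup\ \sum_{t=1}^T\mathbb E\big\langle v_t,\ z-\mathbb E[z\mid v_1,\dots,v_{t-1}]\big\rangle .$$

The supremum is over finitely supported $(z,v_1,\dots,v_T)$ such that $z$ takes at most $5^d$ values in $X$, and the law of each $v_t$ given $(z,v_1,\dots,v_{t-1})$ is admissible.

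**Lemma 8 (regularizer).** There is a convex function $\Psi:X\to[-2J(2\mathsf B)^q,\,0]$ such that every finitely supported $X$-valued random variable $y$ satisfies

$$\big(\mathbb E\|y-\mathbb Ey\|_*^q\big)^{1/q}\le4\big(\mathbb E\Psi(y)-\Psi(\mathbb Ey)\big)^{1/q}+2^{1-J}.$$

**The potential.** Let $z$ have a finitely supported law $\nu$ on $X$. A *chain* for $\nu$ is a sequence of finite-valued random variables $Y_0,\dots,Y_J$, jointly distributed with $z$, that together determine $z$. Write

$$\mathcal G_j=\sigma(Y_0,\dots,Y_j),\qquad m_j=\mathbb E[z\mid\mathcal G_j],$$

so that $m_J=z$. The *cost* of the chain is

$$\sum_{j=0}^J2^{-j}I(z;\mathcal G_j)+\sum_{j=0}^{J-1}\mathbb E\big[\Psi(z)-\Psi(m_j)\big].$$

Let $\Phi(\nu)\ge0$ be the infimum of the cost over all chains.

Information becomes cheaper at higher levels. Suppose $z$ takes at most $5^d$ values. The chain that reveals nothing before level $J$ then gives

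$$\Phi(\nu)\le2^{-J}d\log5+2J^2(2\mathsf B)^q\le3J^2(2\mathsf B)^q. \tag{1}$$

**Lemma 9 (one round).** Let $(z,v)$ be finitely supported, with $z\sim\nu$ and with the law of $v$ given $z$ admissible. Let $\nu_v$ be the law of $z$ given $v$. Then $\Delta=\Phi(\nu)-\mathbb E\Phi(\nu_v)$ is nonnegative, and

$$\mathbb E\langle v,z-\mathbb Ez\rangle\le CJ^2\,\mathsf M\,\Delta^{1/q}.$$

*Proof.* Fix $\eta>0$ and a chain of cost at most $\Phi(\nu)+\eta$. Draw the chain from $z$, conditionally independently of $v$. The law of $v$ given $\mathcal G_j$ is then a mixture of admissible laws, so it is admissible. Let $\mu_j$ be its mean, and put $\Delta'=\Delta+\eta$.

*Step 1: the observation reveals little about each level.* Given $v$, the same variables form a chain for $\nu_v$. Conditional independence gives

$$I(z;\mathcal G_j\mid v)=I(z;\mathcal G_j)-I(v;\mathcal G_j).$$

By Jensen's inequality, conditioning on $v$ does not increase the $\Psi$ terms on average. Therefore

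$$\sum_{j=0}^J2^{-j}I(v;\mathcal G_j)\le\Delta'. \tag{2}$$

Since $\eta$ is arbitrary, $\Delta\ge0$. The quantity to be bounded is at most $2$, so we may assume $\Delta'\le1$. Decompose it as

$$\mathbb E\langle v,z-\mathbb Ez\rangle=\mathbb E\langle\mu_0-\mathbb Ev,\ m_0\rangle+\sum_{j=0}^{J-1}\mathbb E\langle\mu_{j+1}-\mu_j,\ m_{j+1}-m_j\rangle. \tag{3}$$

By Lemma 1 and (2), the first term is at most $2\Delta'^{1/q}$. We now fix $j<J$ and bound the $j$th summand.

*Step 2: simulated copies barely move the posterior.* Given $\mathcal G_{j+1}$, draw i.i.d. samples from the conditional law of $v$, independently of everything else. Let $S_b$ denote the first $b$ of them, and put

$$\delta_b=\mathbb E[z\mid\mathcal G_j,S_b]-m_j .$$

Modify the chain by replacing $Y_j$ with $(Y_j,S_b)$. Levels below $j$ do not change. For $i>j$, the samples are independent of $z$ given $\mathcal G_i$, so the cost of level $i$ does not change either. At level $j$, the information increases by

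$$I(z;S_b\mid\mathcal G_j)\le I(\mathcal G_{j+1};S_b\mid\mathcal G_j)\le I(\mathcal G_{j+1};S_b)\le b\,I(\mathcal G_{j+1};v)\le2^{j+1}b\Delta'.$$

The modified chain costs at least $\Phi(\nu)$. Hence the decrease in its $\Psi$ term satisfies

$$\mathbb E\big[\Psi(m_j+\delta_b)-\Psi(m_j)\big]\le2b\Delta'+\eta\le3b\Delta'.$$

Apply Lemma 8 conditionally on $\mathcal G_j$, and then Minkowski's inequality. This gives

$$\big(\mathbb E\|\delta_b\|_*^q\big)^{1/q}\le9(b\Delta')^{1/q}\qquad\text{whenever }b\Delta'\ge2^{-J}. \tag{4}$$

*Step 3: the copies determine the mean.* Let $b_1$ be the power of two in $[1/\Delta',2/\Delta')$, and let $b_0=\max\{1,2^{-J}b_1\}$. Let $b$ range over the powers of two from $b_0$ to $b_1$. There are at most $J+1$ such values, and (4) applies to all of them.

By the definition of $\mathsf M$, there are estimators $\hat\mu_b=\hat\mu_b(S_b)$ with

$$(\mathbb E\|\hat\mu_b-\mu_{j+1}\|^p)^{1/p}\le2\mathsf Mb^{-1/q}.$$

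Lemma 1, inequality (2) and $p\le q$ give

$$(\mathbb E\|\mu_{j+1}-\mu_j\|^p)^{1/p}\le\min\{2,\ 2(2^J\Delta')^{1/q}\}\le3b_0^{-1/q}.$$

Define $f_{b_0}=\hat\mu_{b_0}-\mu_j$, and $f_b=\hat\mu_b-\hat\mu_{b/2}$ for $b>b_0$. Then

$$\mu_{j+1}-\mu_j=(\mu_{j+1}-\hat\mu_{b_1})+\sum_bf_b,\qquad(\mathbb E\|f_b\|^p)^{1/p}\le8\mathsf Mb^{-1/q}.$$

Each $f_b$ is determined by $(\mathcal G_j,S_b)$, and $\mathbb E[z\mid\mathcal G_{j+1},S_b]=m_{j+1}$. Hölder's inequality and (4) therefore give

$$\mathbb E\langle f_b,m_{j+1}-m_j\rangle=\mathbb E\langle f_b,z-m_j\rangle=\mathbb E\langle f_b,\delta_b\rangle\le72\,\mathsf M\Delta'^{1/q}.$$

Since $\|m_{j+1}-m_j\|_*\le2$, the term $\mu_{j+1}-\hat\mu_{b_1}$ contributes at most $4\mathsf M\Delta'^{1/q}$. Sum over $b$ and $j$ in (3), and let $\eta\to0$. ∎

*Proof of Theorem 5.* Take a process as in Lemma 7, and apply Lemma 9 in each round, conditionally on the past. The potential decrements $\Delta_t$ are nonnegative, and their expectations sum to at most the initial potential $\Phi(\nu)$. Hölder's inequality and (1) give

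$$R_p(T)\le CJ^2\mathsf M\sum_t\mathbb E\Delta_t^{1/q}\le CJ^2\mathsf M\,T^{1/p}\Phi(\nu)^{1/q}\le CJ^{2+2/q}\,\mathsf B\mathsf M\,T^{1/p}.$$

Since $q\ge2$, the theorem follows. ∎

### 5.2 Adaptive algorithm

By Proposition 4, we can afford to aggregate polynomially many learners in $d$. The difficulty is that $\theta$ is unbounded, and that a naive grid for $\epsilon$ grows with $T$. We remove both problems with a moving window of scales and a grid built from the minimax values themselves.

Fix $T$, and put $r(p)=R_p(T)/T^{1/p}$ and $\Lambda=2^d$. By Proposition 4, (F1) and (F3), we have $c\le r(p)\le3d^{3/2}$ for all $p\in(1,2]$.

**The grid of exponents.** Split $(1,2]$ into $d$ intervals of length $1/d$. Split each interval further according to the value of $\lceil\log_2r(p)\rceil$. From each nonempty class, select an element within $1/\log(eT)$ of the supremum of that class. The resulting set $\mathcal P$ has $O(d\log(2d))$ elements. Every $p\in(1,2]$ has a representative $p'\in\mathcal P$ with

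$$p-\frac1{\log(eT)}\le p'\le p+\frac1d,\qquad r(p')\le2r(p). \tag{5}$$

**The candidates.** For $p'\in\mathcal P$ and $A>0$, let $\mathcal A(p',A)$ be a learner that is minimax up to a factor $2$ for horizon $T$, exponent $p'$, and $3AT^{-1/p'}$-admissible losses. We feed it the truncated losses $\ell_t\mathbf 1[\|\ell_t\|\le\Lambda A]$.

> **Algorithm 1: Adaptive learner for a general body**
>
> 1. Maintain $G_t=(\sum_{s\le t}\|\ell_s\|^2)^{1/2}$. While $G_{t-1}=0$, play $0$.
> 2. Otherwise, assign round $t$ to the epoch $i\in\mathbb Z$ with $\Lambda^i\le G_{t-1}<\Lambda^{i+1}$.
> 3. When epoch $i$ begins, start a fresh copy of the fallback learner (F3). Also start a fresh copy of $\mathcal A(p',A)$ for every $p'\in\mathcal P$ and every power of two $A\in[\Lambda^{i-1},\Lambda^{i+2}]$.
> 4. During the epoch, combine these learners with a fresh copy of the aggregator (F4), and play the weighted average of their actions.

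**Regret bound.**

**Theorem 10.** For every $X$ and $T$, and simultaneously for all $\epsilon\in(0,1]$ and $\theta>0$, Algorithm 1 satisfies the following under Assumption 1:

$$\mathcal R_T\le C_\epsilon\,\theta^{1/p}R_p(T).$$

*Proof.* Every learner has regret at most $2\theta^{1/p}T$, so Proposition 4 settles the case $T<\log(2d)$. Assume $T\ge\log(2d)$. Then $r(p)\ge c(\log(2d))^{1/q}$.

Fix a comparator $x\in X$ and put $L=(\theta T)^{1/p}$. We must bound the expected regret by $C_\epsilon L\,r(p)$. Let $i^*$ satisfy $\Lambda^{i^*}\le L<\Lambda^{i^*+1}$. Call an epoch *low* if $i\le i^*-2$, *high* if $i\ge i^*+2$, and *middle* otherwise. The initial rounds with $G_{t-1}=0$ count as one low epoch.

*A pathwise bound.* Each epoch has $N$ learners, with $\log N\le C\log(2d)$. By (F3) and (F4), the regret on any initial part of an epoch is at most $C\sqrt d$ times the root sum of squared loss norms on that part.

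Split $[1,t]$ into its epochs. The root sum of squares of each piece is at most the value of $G$ at the end of that piece. Except for the last piece, these values lie in distinct intervals $[\Lambda^i,\Lambda^{i+1})$. Hence they sum to at most $4G_t$. It follows that

$$\text{any collection of these pieces contributes at most }C\sqrt d\,G_t\text{ to the regret.} \tag{6}$$

*Low epochs.* Let $\tau$ be the last low round. Then $G_{\tau-1}\le L/\Lambda$, so by (6) the earlier rounds contribute at most $CL$. Round $\tau$ contributes at most

$$\mathbb E\max_t|\langle x_t-x,\ell_t\rangle|\le\Big(\sum_t\mathbb E|\langle x_t-x,\ell_t\rangle|^p\Big)^{1/p}\le2L.$$

*High epochs.* These occur only if $G_T>\Lambda L$. By (F1), $\mathbb EG_T^p\le\sum_t\mathbb E\|\ell_t\|^p\le(dL)^p$. By (6), their expected contribution is at most

$$C\sqrt d\ \mathbb E\big[G_T\mathbf 1[G_T>\Lambda L]\big]\le Cd^{5/2}2^{-\epsilon d}L\le C_\epsilon L.$$

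*Middle epochs.* There are at most three. Membership in an epoch is determined by the past. Hence the losses of one epoch, padded with zeros to length $T$, satisfy Assumption 1.

Each middle epoch includes a candidate $\mathcal A(p',A)$ with $A\in[L,2L]$ and with $p'$ as in (5). By (F4), our expected regret to this candidate is at most $C_\epsilon L(\log N)^{1/q}\le C_\epsilon L\,r(p)$.

We now check that this candidate's moment assumption holds. For $y\in X$, let $u$ be the truncated loss of $y$ divided by $A$. Then $|u|\le\Lambda$, and its conditional $p$th moment is at most $1/T$.

- If $p'\ge p$, its conditional $p'$th moment is at most $\Lambda^{1/d}/T=2/T$.
- If $p'<p$, that moment is at most $T^{-p'/p}\le e/T$, by Jensen's inequality and (5).

In both cases the assumption holds. The candidate's regret on the truncated losses is therefore at most $6A\,r(p')\le24L\,r(p)$. By (F1), truncation changes its regret by at most

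$$2\sum_t\mathbb E\big[\|\ell_t\|\mathbf 1[\|\ell_t\|>\Lambda A]\big]\le2d^p\,2^{-\epsilon d}L\le C_\epsilon L.$$

Adding the three kinds of epochs completes the proof. ∎

**Computational aspects.** Both upper bounds are statistical statements. The learner in Theorem 5 comes from the minimax theorem, and Algorithm 1 calls near-minimax learners as subroutines. We do not claim polynomial running time.

## 6 Conclusion

For (Q1), bounded-loss learning and i.i.d. mean estimation together control heavy-tailed regret on every symmetric body, up to a polynomial relation and logarithmic factors. For (Q2), their costs multiply in the worst case, and never do worse than that up to logarithms. For (Q3), unknown $\epsilon$ and $\theta$ cost only a factor depending on $\epsilon$.

Three questions remain open. We do not know whether the factor $\log^3(2d)$ can be removed, or whether Theorem 2 can be improved to $\mathsf M\le C\mathsf H$. We also do not know whether efficient algorithms for the two simpler problems yield an efficient heavy-tailed learner.

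## Appendix A: Lower Bounds

### A.1 Proof of Theorem 2

**An estimator with small bias.** Fix $b\ge1$ and $s\in(0,1]$. We claim that there is a function $f$ of $b$ samples with $\|f\|\le2s$ and

$$\|\mathbb E_Pf-\mu_P\|\le9\mathsf Hb^{-1/q} \tag{7}$$

for every $5$-admissible $P$ with $\|\mu_P\|\le s$.

Quantize the samples by (F2) with $\eta=\min\{s,b^{-1/q}\}$. Since $\mathsf H\ge1$, it suffices to obtain bias $8\mathsf Hb^{-1/q}$ for $6$-admissible laws on a fixed finite alphabet with $\|\mu_P\|\le2s$.

The functions $f$ with $\|f\|\le2s$ form a compact convex set, and $\langle x,\mu_P-\mathbb E_Pf\rangle$ is affine in $f$. By the minimax theorem, it suffices to achieve the bound on average under each finitely supported prior on pairs $(P,x)$ with $x\in X$.

Let $\bar\mu_t$ be the posterior mean of $\mu_P$ given the first $t-1$ samples, and take $f=b^{-1}\sum_t\bar\mu_t$. Given $(P,x)$, the losses $\ell_t=\bar\mu_t-v_t$ are conditionally $8$-admissible. Under the prior they are martingale differences, so every learner has expected loss zero. The regret guarantee against $x$ therefore gives

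$$b\,\mathbb E\langle x,\mu_P-f\rangle=-\mathbb E\sum_t\langle x,\ell_t\rangle\le8\mathsf Hb^{1/p}.$$

This proves (7).

**Removing the fluctuations.** For fixed vectors with $\|w_t\|\le1$ and independent random signs $\varsigma_t$, we have

$$\mathbb E\Big\|\sum_{t\le N}\varsigma_tw_t\Big\|\le R_{\rm bd}(N),$$

because any learner has expected loss zero on this sequence. By symmetrization, the average of $N$ independent copies of $f$ deviates from $\mathbb Ef$ by at most $4s\mathsf BN^{-1/q}$ in expected norm.

Now let $P$ be admissible with mean $\mu$. Fix an integer $I\ge0$, and put $s_i=2^{-i}$ and $a_0=0$. For $i=0,\dots,I-1$, set

$$b_i=\lceil(72\mathsf H/s_i)^q\rceil,\qquad N_i=(I-i)\lceil(32\mathsf B)^q\rceil.$$

Apply the function $f$ for $(b_i,s_i)$ to $N_i$ fresh batches of the shifted samples $v-a_i$. Add the average of the results to $a_i$ to obtain $a_{i+1}$. We always have $\|a_i\|\le4$, so the shifted samples are $5$-admissible.

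Suppose $\|\mu-a_i\|\le s_i$. Then the bias and the expected fluctuation are each at most $s_i/8$. By McDiarmid's inequality, $\|\mu-a_{i+1}\|\le s_i/2$ except with probability $e^{-N_i/128}\le e^{-8(I-i)}$.

If the first failure occurs at stage $i$, the final error is at most $5s_i$. Hence $(\mathbb E\|\mu-a_I\|^p)^{1/p}\le C2^{-I}$. The number of samples used is $\sum_ib_iN_i\le(C\,\mathsf B\mathsf H\,2^I)^q$. Choosing the largest $I$ that fits the available sample gives $\mathsf M\le C\,\mathsf B\mathsf H$. ∎

### A.2 Proof of Theorem 3

**Construction.** Let $D=C_0(nk)^8$ for a large universal integer $C_0$, and let $d=knD$. Write $v\in\mathbb R^d$ as $(v_1,\dots,v_k)$, where each $v_i\in\mathbb R^{nD}$ consists of $n$ blocks of length $D$.

Let $F\subset\{\pm1\}^{nD}$ be a $4$-wise independent multiset with $|F|\le16(nD)^4$. Polynomials of degree at most three over a binary field give such a family. Comparing second and fourth moments shows that, for all $w\in\mathbb R^{nD}$,

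$$\operatorname{avg}_{f\in F}\langle f,w\rangle^2=|w|^2,\qquad\operatorname{avg}_{f\in F}|\langle f,w\rangle|\ge|w|/2. \tag{8}$$

Put $K=\sqrt{2\log(4|F|)}$, so that $K^2\le C\log d$.

A *node of level* $l\in\{1,\dots,n\}$ is a word $a\in(\{\pm1\}^k)^{l-1}$. We assign to each node a unit vector $u_a\in\mathbb R^{nD}$, supported on block $l$, such that

$$|\langle f,u_a\rangle|\le K\quad(f\in F),\qquad|\langle u_a,u_{a'}\rangle|\le\gamma:=4\sqrt{nk/D}\quad(a\ne a'). \tag{9}$$

Such vectors exist. By Hoeffding's inequality, at least half of the normalized sign vectors on a block satisfy the first condition. Draw each $u_a$ independently and uniformly from those vectors. A given pair violates the second condition with probability at most $4e^{-8nk}$, and there are at most $n4^{nk}$ pairs on a common level.

For $\omega=(\omega_1,\dots,\omega_n)\in(\{\pm1\}^k)^n$, define the action $x^\omega$ by

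$$x^\omega_i=k^{-1/2}\sum_{l=1}^n\omega_{l,i}\,u_{\omega_{<l}}.$$

Also define

$$Y=\{K^{-1}(w_1f_1,\dots,w_kf_k):\ w\in\mathbb R^k,\ |w|\le1,\ f_i\in F\}.$$

Let $X$ be the convex hull of $Y$ and all the points $\pm x^\omega$. By (8), it has nonempty interior.

**Heavy-tailed regret.** Draw $\omega$ uniformly, and play $n$ phases of $k/4$ rounds. In each round of phase $l$, draw $i$ uniformly from $\{1,\dots,k\}$. The loss has $i$th component $-\sqrt k\,\omega_{l,i}u_{\omega_{<l}}$, and its other components are zero.

Every $x^{\omega'}$ has loss at most $1$ in absolute value. By (9), an element of $Y$ has loss at most $\sqrt k|w_i|$ in absolute value, which has second moment at most $1$. So the losses are admissible for each fixed $\omega$.

The comparator $x^\omega$ has loss $-1$ in every round. Reveal $\omega_{<l}$ to the learner at the start of phase $l$. The conditional mean of the loss then involves only the at most $k/4$ indices already seen in that phase. Its norm is at most $1/2$.

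Thus $R_p(T)\ge T/2$ for $T=nk/4$, and $\mathsf H\ge(nk)^{1/q}/4$.

**Bounded losses.** If $\|\ell\|\le1$, then $\sum_i\max_{f\in F}\langle f,\ell_i\rangle^2\le K^2$. By (8), this gives $|\ell|\le K$. Since $|x^\omega|=\sqrt n$, gradient descent on the hull of the $\pm x^\omega$ has regret $O(K\sqrt{nT})$.

The hull of $Y$ is a linear image of the unit ball of $\ell_2^k(\ell_1^{|F|})$, and the induced losses have dual norm at most $1$. Group-norm mirror descent has regret $O(\sqrt{T\log|F|})$ on this ball (Kakade, Shalev-Shwartz and Tewari, 2012).

Combining the two learners with exponential weights gives

$$R_{\rm bd}(T)\le C\min\{T,\sqrt{Tn\log d}\}\le CT^{1/p}(n\log d)^{1/q}.$$

**Mean estimation.** Let $X_0$ consist of all $\pm x^\omega$ and the elements of $Y$ whose $w$ lies in a $1/2$-net of the unit ball of size at most $5^k$. Then $\|v\|\le2\max_{x\in X_0}|\langle x,v\rangle|$.

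Let $m$ be the least odd integer above $C_1k\log d$, where $C_1$ is a large universal constant. For $b<m$, use the estimate $0$. Otherwise, form $m$ group means $Z_j$, each from $b'=\lfloor b/m\rfloor$ samples. Let $\hat\mu$ minimize

$$\max_{x\in X_0}\big|\langle x,\hat\mu\rangle-\operatorname{med}_j\langle x,Z_j\rangle\big|.$$

Put $\xi_j=\frac12b'^{1/q}(Z_j-\mu)$ and $W=\max_{x\in X_0}|\operatorname{med}_j\langle x,\xi_j\rangle|$. Then $\|\hat\mu-\mu\|\le8b'^{-1/q}W$. It suffices to prove $\mathbb EW^2\le C$.

The mean of $b'$ i.i.d. real variables with $p$th moment at most $1$ has centered $L_p$ norm at most $2b'^{-1/q}$ (see the median-of-means appendix of Shibukawa and Ito, 2026). So $\mathbb E|\langle x,\xi_j\rangle|\le1$ for all $x\in X$. Applying this to $Y$ and using (8) gives $\mathbb E|\xi_j|\le2Kk$.

Let $\rho=200Kk$ and $\xi_j'=\xi_j\mathbf 1[|\xi_j|\le\rho]$. Define

$$\varphi(t)=\min\{|t|/100,1\},\qquad S=\max_{x\in X_0}\sum_j\varphi(\langle x,\xi_j\rangle).$$

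Markov's inequality and symmetrization with random signs $\varsigma_j$ give

$$\mathbb ES\le\frac{2m}{100}+2\,\mathbb E\max_{x\in X_0}\sum_j\varsigma_j\varphi(\langle x,\xi_j'\rangle). \tag{10}$$

Condition on the $\xi_j'$, and put $\tau=1/(n\sqrt k)$. Call a node $a$ *marked* if $|\langle u_a,\xi'_{j,i}\rangle|\ge\tau$ for some $j$ and $i$.

If $N$ nodes are marked by the same pair $(j,i)$, then (9) gives $N\tau\le\rho\sqrt{N+N^2\gamma}$. Our choice of $D$ ensures $\gamma\le\tau^2/(2\rho^2)$, so $N\le2\rho^2/\tau^2$. Hence at most $2mk\rho^2/\tau^2$ nodes are marked in total.

For each $\omega$, keep the terms of $x^\omega$ up to the last level $l$ at which $\omega_{<l}$ is marked, and discard the rest. Keep nothing if no such level exists. This changes each $\langle x^\omega,\xi_j'\rangle$ by at most $n\sqrt k\,\tau=1$. The retained vector is determined by a marked node and by $\omega_l\in\{\pm1\}^k$.

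The retained vectors, their negatives, and $X_0\cap Y$ therefore form a set $\mathcal N$ with $\log|\mathcal N|\le Ck\log d+\log m$. Massart's lemma bounds the expectation on the right of (10) by $m/100+\sqrt{2m\log|\mathcal N|}$, with $|\mathcal N|$ replaced by this deterministic bound.

For large $C_1$, we obtain $\mathbb ES\le m/4$. McDiarmid's inequality then gives $\mathbb P(S\ge m/2)\le e^{-m/8}\le d^{-8}$.

If $S<m/2$, then $W\le100$. In all cases, $W\le\sqrt d\,\operatorname{med}_j|\xi_j|$. For $t\ge8Kk$, a union bound gives

$$\mathbb P(\operatorname{med}_j|\xi_j|>t)\le(8Kk/t)^{(m+1)/2}.$$

So $\mathbb EW^4\le Cd^2(Kk)^4\le Cd^6$. By the Cauchy–Schwarz inequality, $\mathbb EW^2\le100^2+Cd^3d^{-4}\le C$. Therefore $\mathsf M\le Cm^{1/q}\le C(k\log d)^{1/q}$. ∎

### A.3 Proof of Proposition 4

We use a standard consequence of the Dvoretzky–Rogers lemma (Milman and Schechtman, 1986). There is a centered Gaussian vector $g$ with

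$$\mathbb E\langle x,g\rangle^2\le1\quad(x\in X),\qquad w:=\mathbb E\|g\|\ge c\sqrt{\log(2d)}.$$

Let $\eta=\min\{1,w^2/(4T)\}$. Draw $\mu$ from the law of $g/w$, and set

$$\ell_t=\zeta_t\,\eta^{-1/p}(\mu+g_t).$$

Here the $\zeta_t$ are independent Bernoulli variables with mean $\eta$, and the $g_t$ are independent copies of $g$. Given $\mu$, the mean loss is $\eta^{1/q}\mu$. So the best action gains $\eta^{1/q}$ per round on average over $\mu$.

After $m$ nonzero observations, the posterior mean of $\mu$ is distributed as $\alpha g$ with $0\le\alpha\le\sqrt m/w^2$. Its expected norm is therefore at most $\sqrt m/w$. Since $\mathbb Em\le\eta T\le w^2/4$, the learner gains at most $\eta^{1/q}/2$ per round on average. The average regret is thus at least $T\eta^{1/q}/2$.

The Gaussian Poincaré inequality gives $\mathbb E\|\mu\|^2\le1+\pi/2<3$. Given $\mu$, the regret is at most $2T\eta^{1/q}\|\mu\|$. So the event $\|\mu\|>24$ contributes at most $T\eta^{1/q}/4$ to the average.

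Hence some $\mu$ with $\|\mu\|\le24$ forces regret at least $T\eta^{1/q}/4=T^{1/p}(\eta T)^{1/q}/4$. Its losses are $25$-admissible, and rescaling them proves the claim. ∎

## Appendix B: Details of the Reduction

### B.1 Proof of Lemma 7

Let $V^\circ$ be the supremum in the statement. Let $V\le2T$ be the same supremum with no bound on the number of values of $z$.

**First, $R_p(T)\le V$.** Fix $\eta>0$. Let the learner quantize the losses using (F2), and restrict the comparator to a finite $\eta$-net of $X$ in $\|\cdot\|_*$. These changes affect the regret by $O(\eta T)$.

In the resulting game, the learner's strategies are maps from finitely many histories to $X$. They form a compact convex set.

Let the adversary choose a joint law of the comparator $z$ and the quantized losses, subject to $(1+\eta)$-admissibility given $z$ and the past. For each history $h$ and each $x\in X$, this constraint reads

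$$\sum_\ell\mathbb P(z,h,\ell)\,|\langle x,\ell\rangle|^p\le(1+\eta)^p\,\mathbb P(z,h).$$

It is linear in the joint law, so the adversary's strategies also form a compact convex set. The regret is affine in each player's strategy.

By the minimax theorem, the learner may be assumed to know the joint law. Playing the posterior mean of $z$ then gives regret at most $(1+\eta)V$, as is seen by taking $v_t=-\ell_t/(1+\eta)$. Let $\eta\to0$.

**Second, $V\le2V^\circ$.** The body $X$ has a $1/2$-net in $\|\cdot\|_*$ with at most $5^d$ points. Write $z=z'+z''/2$, where $z'$ is the nearest net point and $z''\in X$.

Both $z'$ and $z''$ are functions of $z$. The admissibility condition therefore still holds when we condition on either of them in place of $z$. The objective is linear in $z$, so $V\le V^\circ+V/2$. ∎

### B.2 Proof of Lemma 8

Fix $\lambda\in(0,1]$. Consider finite rooted trees labeled by points of $X$, with probability weights on the children of each vertex. Require each internal label to be the weighted average of its children's labels.

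Call a vertex *counted* if it has exactly two equally likely children $y\pm u$ with $\|u\|_*\ge\lambda$. Let $S$ be the number of counted vertices on the random path from the root to a leaf. Let $U_\lambda(x)$ be the supremum of $\mathbb ES$ over trees with root label $x$.

**Bounding $U_\lambda$.** Let $N=\lceil(2\mathsf B/\lambda)^q\rceil$. At each counted vertex, choose $v$ with $\|v\|=1$ and $\langle u,v\rangle\ge\lambda$. At the first $N$ counted vertices on the path, present the loss $\mp v$ when the path moves to $y\pm u$. Pad with zero losses if necessary.

Any learner has expected loss zero. The labels form a martingale, so the final leaf has expected loss at most $-\lambda\,\mathbb E\min\{S,N\}$. Hence

$$\lambda\,\mathbb E\min\{S,N\}\le R_{\rm bd}(N)\le\mathsf BN^{1/p}\le\lambda N/2.$$

In particular, $\mathbb P(S\ge N)\le1/2$.

Let $U$ be the supremum of $\mathbb ES$ over all trees of a given maximum depth and all root labels. It is finite. Restarting after $N$ counted vertices gives $U\le N/2+U/2$. Therefore

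$$0\le U_\lambda\le N\le2(2\mathsf B/\lambda)^q.$$

**A strong Jensen inequality.** Attaching trees to the leaves of a single split shows that $U_\lambda$ is concave. The same operation shows that, for $x,y\in X$,

$$U_\lambda\Big(\frac{x+y}2\Big)\ge\frac{U_\lambda(x)+U_\lambda(y)}2+\mathbf 1[\|y-x\|_*\ge2\lambda].$$

Now let $y$ be finitely supported, and take $x=\mathbb Ey$. Average this inequality over $y$. By concavity, the average of the left side is at most $U_\lambda(x)$. Thus

$$U_\lambda(\mathbb Ey)-\mathbb EU_\lambda(y)\ge2\,\mathbb P(\|y-\mathbb Ey\|_*\ge2\lambda).$$

Define $\Psi=-\sum_{i=1}^J2^{-iq}U_{2^{-i}}$. It is convex and takes values in $[-2J(2\mathsf B)^q,0]$.

Put $r=\|y-\mathbb Ey\|_*\le2$. The intervals $[2^{1-i},2^{2-i}]$ for $1\le i\le J$ cover $[2^{1-J},2]$. Therefore

$$\mathbb E\Psi(y)-\Psi(\mathbb Ey)\ge\mathbb E\big[(r/4)^q\,\mathbf 1[r\ge2^{1-J}]\big].$$

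Minkowski's inequality completes the proof. ∎
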